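# Formation Keeping over Weakly Connected Networks without Synchronized Clocks: Sharp Bounds for the Triangular Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Ferik, Siddiqui and Lewis stabilize vehicle formations over strongly and weakly connected networks, assuming that clocks can be synchronized so that time stamps reveal the delays. This note determines what it costs to meet that assumption with the network itself. The agents cruise at speed $v$ and can track uniform motion. They have drift-free clocks with unknown offsets and no external time source, and they learn about one another only through packets whose delays lie in a known interval of length $U$. On every strongly connected network, the ultimate spacing error can be held to $vU$. For $N$ agents in a triangular formation, each hearing only the agents diagonally ahead, the least worst-case error is $vU(\frac14\log_2N+O(1))$. If each link has a constant delay drawn independently and uniformly, the least error achievable with high probability is $vU(\frac14\log_2\ln N+O(1))$. The lower bounds hold for all deterministic controllers, whatever the dynamics, horizon or packet size.

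## I. Introduction

In distributed model predictive control (MPC), vehicles keep formation by exchanging planned trajectories. Franco et al. [2] proved stability with delayed information. El-Ferik, Siddiqui and Lewis [1] added data compression and collision avoidance, and extended input-to-state practical stability (ISpS) to weakly connected networks. Their admissible delay is $R_{\min}/v_{\max}$, the safety radius divided by the top speed, for every topology and team size. Delays are corrected through time stamps, and a mechanism for synchronizing the clocks is assumed. We ask whether that assumption can be removed.

The limits that delay uncertainty places on synchronization were studied in [3]–[5]. For the error between *neighbors*, Fan and Lynch [6] and Lenzen, Locher and Wattenhofer [7] proved lower bounds that grow with the diameter $D$, the latter of the sharp order $\log D$. These concern two-way networks with drifting clocks and varying delays. Lenzen [8] showed that the logarithmic term there scales with the *variation* of the measurement errors.

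The closest work is by Lenzen and Srinivas [9], who treat constant delays in a layered one-way grid of width $D$ with three predecessors per node. For perfect clocks and no faults, their algorithm keeps adjacent nodes of a layer within $8U(2+\log D)$. Their benchmark for optimality is [7], which relies on drift. Random delays in such grids were studied by simulation in [10]. We know of no earlier logarithmic lower bound on a one-way lattice with perfect clocks and constant delays.

For the model of Section II, this note contributes the following:

- (a) The least ultimate formation error, over all deterministic controllers, is reduced to a static estimation problem.
- (b) For the one-way triangular formation, the worst-case optimum is determined within $2.25\,vU$ at every size.
- (c) For constant link delays drawn independently and uniformly, the optimum is again determined within an additive constant.
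- (d) The delay threshold of [1] still keeps the ultimate error within $R_{\min}$ on strongly connected networks. On the triangle it must be divided by $\frac14\log_2N+O(1)$.

The lower bounds use the clock-shifting argument of [3] and the idea from [11] of running a protocol on an impossible input that looks possible to each agent. The algorithm uses Fenwick's tree [12] and averaging over random trees, as in [13].

## II. Preliminaries

A network is a directed graph of $N$ agents, all reachable from a leader $0$. It is *strongly connected* if every agent is reachable from every other. A link is *upstream* of agent $p$ if its head is $p$ or can reach $p$. A *field* assigns a real number to each link. The gradient of a function $\psi$ on the agents is the field $(\nabla\psi)_{p\to q}=\psi_q-\psi_p$. We write $|\cdot|_\infty$ for the maximum norm and $[s]_+=\max(s,0)$.

The *triangle* $T_n$, $n\ge2$, has an agent at each integer point $(i,j)$ with $i,j\ge0$ and $i+j\le n$, so $N=(n+1)(n+2)/2$. The leader is $(0,0)$, and agent $(i,j)$ is in *row* $i+j$. The links are $(i-1,j)\to(i,j)$ and $(i,j-1)\to(i,j)$, whenever both ends exist. This network is only weakly connected.

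### A. Formation Control with Time-Stamped Packets

Delays lie in $[\underline\Delta,\bar\Delta]$, with $U=\bar\Delta-\underline\Delta>0$. We measure time in units of $U$ and distance in units of $vU$, so the cruise speed is $1$. Link $e$ has constant delay $\Delta_0+\xi_e$, where $\Delta_0$ is the midpoint of the interval and $|\xi|_\infty\le\frac12$. At time $t$, the clock of agent $p$ reads $t+o_p$. The offsets $o_p$ are arbitrary and unknown, and $o_0=0$.

A packet stamped $\tau$ on link $e$ arrives when the receiver's clock reads $\tau+\Delta_0+m_e$, where

$$m=\nabla o+\xi. \tag{1}$$

Let $x_p(t)$ be the along-track position of $p$ minus its alignment offset in the formation. Each agent knows its own state. It runs a deterministic program from a prescribed initial state, starting when its own clock reads zero. It has no external time source and no sensor that observes other agents. Its whole history, in its own clock, is therefore determined by the entries of $m$ upstream of it.

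Accordingly, a *protocol* is any family of functions $X_p(\tau,m)$, continuous in $\tau$ and Borel in $m$, that depend only on those entries. The positions are $x_p(t)=X_p(t+o_p,m)$, and the leader is required to cruise: $x_0(t)-t\to0$. This covers distributed MPC with any cost, horizon, compression and synchronization method. The *ultimate formation error* is

$$c(o,\xi)=\limsup_{t\to\infty}|\nabla x(t)|_\infty .$$

No practical stability estimate of the form $|\nabla x(t)|_\infty\le\beta(t)+c$, with $\beta(t)\to0$, can have a smaller constant $c$.

**Assumption 1** (used only for upper bounds). Each agent can asymptotically track any reference of the form "own clock minus a constant."

**Problem 1.** Find $c^\star=\inf_{\text{protocols}}\sup_{o,\xi}c(o,\xi)$. Also find the least error achievable with high probability, for every $o$, when the $\xi_e$ are independent and uniform on $[-\frac12,\frac12]$.

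### B. Delay Compensation

A *rule* is a family of Borel functions $F_p(m)$, with $F_0=0$, each depending only on the entries upstream of $p$. It is defined on all real fields, and $F_p$ serves as an estimate of $o_p$. The error of the rule is

$$\mathcal E(o,\xi)=\big|\nabla\big(F(\nabla o+\xi)-o\big)\big|_\infty .$$

A rule is *equivariant* if $F(m+\nabla\psi)=F(m)+\psi-\psi_0$ for all $m$ and $\psi$. Its error is then $|\nabla F(\xi)|_\infty$. One example is the *path rule* $P$, where $P_p(m)$ is the sum of $m$ along a fixed shortest path from the leader to $p$.

Algorithm 1 refines a coarse rule on $T_n$. We call the agents $(i,\cdot)$ *file* $i$, and write $\operatorname{low}(u)$ for the largest power of two dividing $u$.

> **Algorithm 1** (at agent $(i,j)$)
>
> **Given** an equivariant rule $G$, a number $A\ge0$ and $L=2^K$.
>
> For each shift $z\in\{0,\dots,L-1\}$, put $u=(i+z)\bmod L$ and compute $Y^z_{i,j}$ as follows.
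>
> 1. If $i=0$ or $u=0$, file $i$ is a *root* and has rank $d=0$. Set $Z=G_{i,j}(m)$.
> 2. Otherwise its *parent* is file $\pi=[i-\operatorname{low}(u)]_+$, and its rank $d$ is one more than the parent's. Set $Z$ to $Y^z_{\pi,j}$ plus the sum of $m$ along the straight path from $(\pi,j)$ to $(i,j)$.
> 3. If $j=0$, set $Y^z_{i,j}=Z$. Otherwise let $Y^z_{i,j}$ be the point nearest to $Z$ in the interval with center $Y^z_{i,j-1}+m_{(i,j-1)\to(i,j)}$ and radius $A+d+\frac12$.
>
> **Output** $F_{i,j}=L^{-1}\sum_zY^z_{i,j}$.

Every step uses only upstream data and commutes with clock shifts, so $F$ is an equivariant rule.

## III. Analysis of the Formation Error

We begin with a reduction that holds on every network.

**Theorem 1.**

1. *For every protocol there is a rule with $\mathcal E\le c$. Under Assumption 1, for every rule there is a protocol with $c=\mathcal E$.*
2. *If every equivariant rule has $\sup_\xi\mathcal E\ge E$, then every rule has $\sup_{o,\xi}\mathcal E\ge E$.*
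3. *If $\xi$ is random and every equivariant rule has $\Pr(\mathcal E\le E)\le\varepsilon$, then every rule has $\inf_o\Pr(\mathcal E(o,\xi)\le E)\le\varepsilon$.*

*Proof.* Given a protocol, let $F_p(m)=\limsup_{\tau\to\infty}(\tau-X_p(\tau,m))$, or $0$ if this is infinite. When $c(o,\xi)<\infty$, all agents stay within bounded distance of the leader, so these limits are finite and

$$F_p-o_p=\limsup_{t\to\infty}\,(t-x_p(t)).$$

At the two ends of a link, these numbers differ by at most $c(o,\xi)$.

Conversely, given a rule, let the agents measure $m$ on their incoming links and forward all entries that they learn. After finite time, agent $p$ knows $F_p$ and tracks its clock minus $F_p$. Then $x_p(t)-t\to o_p-F_p$, which proves part 1.

For a rule $F$ and a vector $s$ with $s_0=0$, define

$$F^s(m)=F\big(m-\nabla P(m)+\nabla s\big)+P(m)-s .$$

This is an equivariant rule, and its error at $\xi$ is the error $\mathcal E(s-P(\xi),\xi)$ of $F$. Part 2 follows.

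For part 3, take $s$ uniform on $[-B,B]^{N-1}$ and independent of $\xi$. Since $|P(\xi)|_\infty\le N$, the total variation distance between the laws of $(s-P(\xi),\xi)$ and $(s,\xi)$ tends to zero as $B\to\infty$. Hence the average over $s$ of $\Pr(\mathcal E(s,\xi)\le E)$ is at most $\varepsilon+o(1)$. ∎

The remaining analysis has three stages. We bound the error of Algorithm 1, construct hard delay patterns, and apply both to the team.

### A. Accuracy of Algorithm 1

**Theorem 2.** *Let $|\xi|_\infty\le\frac12$. Suppose some function $S$ on $T_n$ satisfies $|\nabla S|_\infty\le A$ and $|G(\xi)-S|_\infty\le L/2$. Then Algorithm 1 gives*

$$|\nabla F(\xi)|_\infty\le K/2+A+1 .$$

*Proof.* Put $m=\xi$, fix $z$ and omit it from the notation. By step 3, a file of rank $d$ satisfies

$$|Y_{i,j}-Y_{i,j-1}|\le A+d+1. \tag{2}$$

We claim that

$$|Y_{i,j}-S_{i,j}|\le \frac L2\ \text{ for a root},\qquad |Y_{i,j}-Y_{\pi,j}|\le\frac{i-\pi}2\ \text{ otherwise}. \tag{3}$$

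In either case, let $X_j$ denote the reference ($S_{i,j}$ or $Y_{\pi,j}$) and $\beta$ the claimed bound. Then $|Z-X_j|\le\beta$, which settles $j=0$. Also $|X_j-X_{j-1}|\le A+d$, by hypothesis or by (2) for the parent. The interval in step 3 therefore contains $Y_{i,j-1}+X_j-X_{j-1}$, which by induction is within $\beta$ of $X_j$. Since $Y_{i,j}$ lies between this point and $Z$, (3) follows.

*Links within a file.* Passing to the parent either clears one binary digit of $u$ or reaches file $0$. So $d$ is at most the number of ones in $u$, whose average over $z$ is $K/2$. Averaging (2) gives the bound.

*Links from file $i-1$ to file $i$.* Suppose $u\ne0$. Clearing the trailing ones of $u-1$ gives $u-\operatorname{low}(u)$. Hence the parent $\pi$ of $i$ is either $i-1$ or an ancestor of $i-1$. Summing (3) along both branches from $\pi$ gives

$$|Y_{i,j}-Y_{i-1,j}|\le\frac{i-\pi}2+\frac{i-1-\pi}2\le\operatorname{low}(u)-\frac12 .$$

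If $u=0$, then $i$ is a root, and the root of the tree containing $i-1$ is $[i-L]_+$. Comparing both roots with $S$ gives

$$|Y_{i,j}-Y_{i-1,j}|\le L+AL+\frac{L-1}2 .$$

Since $\sum_{u=1}^{L-1}\operatorname{low}(u)=KL/2$, these bounds average to $K/2+A+1$. ∎

### B. Delay Patterns That No Agent Can Rule Out

The *depth* of a link of $T_n$ is $n$ minus the row of its head. For $1\le j\le n-1$, the last-row agent $w_j=(n-j,j)$ has predecessors $q_{j-1}$ and $q_j$, where $q_j=(n-1-j,j)$. For an integer $R\ge2$, put

$$h(r)=\Big[\log_2\frac R{r+1}\Big]_+ .$$

On links of depth $r$, let the field $M^R$ equal $h(r)/2$ in direction $(1,0)$ and $-h(r)/2$ in direction $(0,1)$. The next lemma shows that each $w_j$ can explain the stamps $M^R$ by admissible delays, although different agents use different explanations.

**Lemma 1.** *For each $j$ there are a field $\xi^{R,j}$ and a function $\psi$ such that*

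- *$|\xi^{R,j}|_\infty\le\frac12$, and $\xi^{R,j}$ vanishes at depths $r\ge2R$;*
- *$M^R-\xi^{R,j}=\nabla\psi$ on the links upstream of $w_j$;*
- *$\psi_{q_{j-1}}-\psi_{q_j}=\log_2R$.*

*Proof.* The agents that can reach $w_j$ form a rectangle. Write them as $w_j-(a,b)$ with $a,b\ge0$. For a field $f$, let $f_1(a,b)$ and $f_2(a,b)$ be its values on the links entering $w_j-(a,b)$ in directions $(1,0)$ and $(0,1)$. These links have depth $r=a+b$. Define

$$\zeta_1(a,b)=[h(a+b)-h(2a)]_+,\qquad \zeta_2(a,b)=-[h(a+b)-h(2b+1)]_+,$$

$$g(a,b)=\tfrac12\operatorname{median}\big\{a-b,\ [2R-a-b]_+,\ -[2R-a-b]_+\big\}.$$

Let $\xi^{R,j}=\zeta+\nabla g$ on the rectangle and $0$ elsewhere.

The function $h$ is nonincreasing and $h(r)-h(2r+1)\le1$. Hence $\zeta_1\in[0,1]$ and $\zeta_2\in[-1,0]$. At depths $r<R$ we have $(\nabla g)_1=-\frac12$ and $(\nabla g)_2=\frac12$. At depths $r\ge R$ we have $\zeta=0$ and $|\nabla g|\le\frac12$, with $\nabla g=0$ once $r\ge2R$. This proves the first assertion.

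A field on a rectangle is a gradient if its circulation

$$\big(f_1(a,b+1)-f_1(a,b)\big)-\big(f_2(a+1,b)-f_2(a,b)\big)$$

around every unit square vanishes. For $M^R$ the circulation is $h(r+1)-h(r)$. For $\zeta$, the first bracket equals $h(r+1)-h(r)$ if $b<a$, and is zero otherwise. The second bracket equals $-(h(r+1)-h(r))$ if $b\ge a$, and is zero otherwise. The two circulations agree, so $M^R-\xi^{R,j}$ is a gradient $\nabla\psi$.

Finally, $h(0)-h(1)=1$, so $\xi^{R,j}=-\frac12$ on both links entering $w_j$. Subtracting the values of $\nabla\psi$ on these links gives $\psi_{q_{j-1}}-\psi_{q_j}=h(0)$. ∎

For an equivariant rule, put $D_j(m)=F_{q_j}(m)-F_{q_{j-1}}(m)$. If the errors on both links entering $w_j$ are at most $E$, then $|D_j(\xi)|\le2E$.

### C. Formation Error of the Team

#### 1) Strongly Connected Network

The following elementary observation is included for comparison.

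**Lemma 2.** *Under Assumption 1, $c^\star\le1$ on every strongly connected network.*

*Proof.* Every link is upstream of every agent. So all agents can select the same vector $F$, namely the one of least Euclidean norm with $F_0=0$ and $|m-\nabla F|_\infty\le\frac12$. By (1), $o$ is feasible and $|\nabla(F-o)|_\infty\le1$. Apply Theorem 1. ∎

#### 2) Weakly Connected Network with Bounded Delays

**Theorem 3.** *On $T_n$,*

$$\frac{\log_2n!}{2(n-1)}\ \le\ c^\star\ \le\ \frac12\lceil\log_2n\rceil+1, \tag{4}$$

*where the upper bound uses Assumption 1. The two bounds differ by less than $2.25$, and both equal $\frac14\log_2N+O(1)$.*

*Proof.* The path rule satisfies $|P(\xi)|_\infty\le n/2$. The upper bound is therefore Theorem 2 with $G=P$, $S=0$, $A=0$ and $K=\lceil\log_2n\rceil$, combined with Theorem 1.

For the lower bound it suffices to consider an equivariant rule, with worst-case error $E$. Take $R=n$, and write $M=M^n$ and $\xi^j=\xi^{n,j}$. Lemma 1 and equivariance give

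$$D_j(\pm\xi^j)=D_j(\pm M)\pm\log_2n .$$

The sum of the $D_j$ telescopes to $F_{(0,n-1)}-F_{(n-1,0)}$. The links upstream of either of these two agents form a path, on which every field is a gradient. Equivariance therefore gives

$$\sum_{j=1}^{n-1}\big(D_j(M)-D_j(-M)\big)=-2\sum_{r=1}^{n-1}h(r).$$

Combining the two identities,

$$\sum_{j=1}^{n-1}\big(D_j(\xi^j)-D_j(-\xi^j)\big)=2\sum_{r=1}^{n-1}\log_2(r+1)=2\log_2n! . \tag{5}$$

The left side is at most $4(n-1)E$, which proves (4). The last assertion follows from $n!\ge(n/e)^n$. ∎

**Corollary 1.** *Let Assumption 1 hold, let delays range over $[0,\bar\Delta]$, and require an ultimate formation error of at most $R_{\min}$ at speed $v$, in physical units. On a strongly connected network, $\bar\Delta\le R_{\min}/v$ suffices. On $T_n$, the supremum of the admissible $\bar\Delta$ is*

$$\frac{R_{\min}}{v\,\big(\tfrac14\log_2N+O(1)\big)} .$$

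**Remark 1.** Lemma 2 and Theorem 3 also hold when delays vary arbitrarily within their interval. Constant delays are a special case, and the upper bounds use only one stamp per link.

**Remark 2.** Suppose that clock skew is measured between adjacent agents of one row, as in [9]. By (5), every rule has worst-case skew at least $(\log_2n!)/(n-1)$. Algorithm 1 achieves $\lceil\log_2n\rceil+2$. The optimal skew on $T_n$ is thus $U(\log_2n+O(1))$.

**Remark 3.** A longer look-ahead does not remove the logarithm. Add a link $p\to q$ whenever $q$ is at most $k$ hops downstream of $p$. Restrict $|\xi_e|\le1/(2k)$ on the original links, and give each new link the sum of $\xi$ along a fixed original path joining its ends. The new stamps are then sums of old ones, so the lower bound in (4) holds after division by $k$.

#### 3) Weakly Connected Network with Random Delays

**Theorem 4.** *On $T_n$, let the constant link parameters $\xi_e$ be independent and uniform on $[-\frac12,\frac12]$. There is an absolute constant $C$ such that the following hold for all sufficiently large $n$.*

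1. *Under Assumption 1, some protocol has $c(o,\xi)\le\frac14\log_2\ln n+C$ with probability at least $1-1/n$, for every $o$.*
2. *For every protocol there is an $o$ such that $c(o,\xi)>\frac14\log_2\ln n-\frac52$ with probability at least $1-1/n$.*

*Proof of part 1.* We build a better coarse rule by the method of random paths [14]. Let $\alpha\in[\frac13,\frac23]$ be random, with a fixed $C^2$ distribution function $\chi$. From agent $p$, walk upstream through the points

$$p-\big(\lfloor\alpha r\rfloor,\ r-\lfloor\alpha r\rfloor\big),\qquad r=0,1,\dots,$$

until a coordinate vanishes. Then follow that side of the triangle to the leader. Let $G_p(m)$ be the sum of $m$ along this path, averaged over $\alpha$. This is an equivariant rule.

Split $G(\xi)=G^{\rm near}+G^{\rm far}+G^{\rm side}$. The last term collects the links on the sides. The first two collect the remaining steps $r\to r+1$, with $r<L$ and $r\ge L$ respectively. Clearly $|G^{\rm near}|_\infty\le L/2$.

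To bound $\nabla G^{\rm side}$, consider $\omega(i,j)=(1-\alpha)i-\alpha j$. Until the walk from $p$ reaches a side, $\omega$ stays in $[\omega(p),\omega(p)+1)$. For linked agents and the same $\alpha$, the values of $\omega$ at the two arrival points therefore differ by less than $\frac53$. Along the path formed by the two sides, $\omega$ is monotone with steps of at least $\frac13$. The arrival points are thus at most four links apart, and $|\nabla G^{\rm side}|_\infty\le2$.

To bound $\nabla G^{\rm far}$, put $\Theta(a,b)=\chi(a/(a+b))$ for $a+b>0$. Consider links off the sides that enter $p-(a,b)$, with $r=a+b\ge L$. Their coefficients in $G^{\rm far}_p$ are

$$\Theta(a+1,b-1)-\Theta(a+1,b)\quad\text{and}\quad\Theta(a+1,b)-\Theta(a,b)$$

in directions $(1,0)$ and $(0,1)$ respectively. The function $\Theta$ is homogeneous of degree zero and locally constant outside a fixed cone, so its second derivatives are $O(r^{-2})$.

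For a link $p\to q$, the difference $G^{\rm far}_q-G^{\rm far}_p$ therefore has two parts. One comes from step $r=L$ of the walk from $q$, and has magnitude at most $\frac12$. The other is $\sum_e\kappa_e\xi_e$, with $O(r)$ nonzero coefficients of size $O(r^{-2})$ for each $r\ge L$. Thus $\sum_e\kappa_e^2=O(L^{-2})$, and Hoeffding's inequality [15] gives

$$\Pr\Big(\Big|\sum_e\kappa_e\xi_e\Big|>\tfrac12\Big)\le2\exp\Big(-\frac1{2\sum_e\kappa_e^2}\Big)\le2e^{-L^2/C_1}$$

for an absolute constant $C_1$.

Let $L=2^K$ be the least power of two with $L^2\ge5C_1\ln n$. By a union bound over the $n(n+1)$ links, $S=G^{\rm far}+G^{\rm side}$ satisfies $|\nabla S|_\infty\le3$ with probability at least $1-1/n$. Theorem 2 with $A=3$ then bounds the error by $K/2+4=\frac14\log_2\ln n+O(1)$.

*Proof of part 2.* Consider an equivariant rule. Let $R=2^K$ be the largest power of two with $R\le\frac14\sqrt{\ln n}$, and take $n$ large enough that $K\ge3$. Put

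$$E=K/2-1>\tfrac14\log_2\ln n-\tfrac52,\qquad W=4RK .$$

We first mix the patterns of Lemma 1 so as to leave room for noise. With $\lambda_l=2^{l-K-1}$, let

$$M=\sum_{l=1}^K\lambda_lM^{2^l},\qquad \xi^j=\sum_{l=1}^K\lambda_l\,\xi^{2^l,j},\qquad \gamma=\sum_{l=1}^Kl\lambda_l>K-1 .$$

Both $M$ and $\xi^j$ vanish at depths $r\ge2R$, and $|M|_\infty\le K/2$. At depth $r<2R$, only terms with $2^{l+1}\ge r+1$ contribute to $\xi^j$. Hence, at that depth,

$$|\xi^j_e|\le\tfrac12(1-\delta_r),\qquad \delta_r=\frac{r+1}{4R}. \tag{6}$$

Let $\mathcal C_j$ be the set of links of depth less than $2R$ upstream of $w_j$. Say that a field $f$ *fails at $j$* if $|\nabla F(f)|>E$ on some link of $\mathcal C_j$. A *window* is a set of $W$ consecutive indices $j$.

*Claim: for every field $\eta$ and every window, there are an index $j$ in the window and a sign such that $\eta\pm\xi^j$ fails at $j$.*

Suppose not. Lemma 1 and equivariance give

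$$D_j(\eta\pm\xi^j)=D_j(\eta\pm M)\pm\gamma, \tag{7}$$

$$\nabla F(\eta\pm M)=\nabla F(\eta\pm\xi^j)\pm(M-\xi^j)\quad\text{on }\mathcal C_j . \tag{8}$$

By (8), $|\nabla F(\eta\pm M)|\le E+K/2+\frac12<K$ on $\mathcal C_j$. The function $F(\eta+M)-F(\eta-M)$ vanishes on row $n-2R$. Each predecessor of $w_j$ is joined to that row by $2R-1$ links of $\mathcal C_j$, so at these predecessors the function has magnitude less than $4RK$. Subtracting the two cases of (7) and telescoping over the window yields

$$4WE\ \ge\ \sum_j\big(D_j(\eta+\xi^j)-D_j(\eta-\xi^j)\big)\ >\ 2W\gamma-8RK\ >\ 2W(K-2)=4WE .$$

This contradiction proves the claim.

Now condition on the entries of $\xi$ at depths $r\ge2R$. Let $\eta$ equal these entries there. At depths $r<2R$, let its entries be independent and uniform on $[-\delta_r/2,\delta_r/2]$. By the claim, each window has an index $j$ and a sign for which $\eta\pm\xi^j$ fails at $j$ with probability at least $1/(2W)$.

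By (6), the entries of $\eta\pm\xi^j$ on $\mathcal C_j$ are uniform on subintervals of $[-\frac12,\frac12]$ of length $\delta_r$. The set $\mathcal C_j$ has at most $2(r+1)$ links of depth $r$. The joint density of these entries, relative to that of $\xi$, is therefore at most

$$\exp\Big(\sum_{s=1}^{2R}2s\ln\frac{4R}s\Big)\le e^{16R^2/e}\le e^{6R^2}.$$

So the true field $\xi$ fails at $j$ with conditional probability at least $e^{-6R^2}/(2W)$. This is at least $n^{-7/16}$, because $2W\le e^{R^2}\le n^{1/16}$.

Finally, choose $\lfloor(n-1)/(2W)\rfloor$ windows separated by gaps of $W$ indices. The sets $\mathcal C_j$ from different windows are disjoint, so the corresponding failures are conditionally independent. For large $n$,

$$\Pr(\mathcal E\le E)\le\exp\big(-\lfloor(n-1)n^{-1/16}\rfloor\,n^{-7/16}\big)\le\frac1{2n}.$$

Parts 3 and 1 of Theorem 1 complete the proof. ∎

**Remark 4.** Part 2 needs delays that persist. If every packet has a fresh independent delay with known mean, averaging the stamps recovers the offsets in the limit.

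## IV. Numerical Illustration

The table evaluates (4) and Corollary 1 for $R_{\min}=5$ m and $v=40$ m/s, the safety radius and top speed used in [1]. Entries are rounded outward. Every strongly connected network admits $\bar\Delta=125$ ms.

| $n$ | Agents | Optimal error in units of $vU$ | Largest admissible $\bar\Delta$ (ms) |
|---|---|---|---|
| 7 | 36 | 1.02 to 2.5 | 50 to 122 |
| 16 | 153 | 1.47 to 3 | 41 to 85 |
| 128 | 8,385 | 2.81 to 4.5 | 27 to 45 |
| 1024 | 525,825 | 4.28 to 6 | 20 to 30 |

Already with 36 agents, no protocol on the one-way triangle matches the guarantee available on strongly connected networks of any size.

## V. Conclusion

Without an external time source or direct sensing of neighbors, the synchronization assumed in [1] separates strongly connected teams from weakly connected ones. Strong connectivity permits an ultimate formation error of $vU$ at every size. On the one-way triangle, the optimum is $vU(\frac14\log_2N+O(1))$ for bounded delays and $vU(\frac14\log_2\ln N+O(1))$ for persistent, independent, uniform delays. Longer horizons, better compression and other cost functions cannot lower these values. The additive constants, and the best acyclic communication pattern for a planar formation, remain open.
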